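# Evolutionary games with facilitators on lattices and expanders: How many are needed for selection to favor cooperation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facilitators are individuals who cooperate with cooperators and who neither imitate nor are imitated. In a well-mixed prisoner's dilemma, selection favors cooperation only if they form a positive fraction of the population. We ask how many are needed under the Fermi rule on a large regular network of $N$ sites when their positions can be chosen. The selection strength $s$ may be any number below a small constant independent of $N$. We prove that on periodic lattices of dimension $d\ge2$ a density of order $(s+1/N)^{1/d}$ suffices, with an extra squared logarithm if $d=2$. This holds for every game in which cooperation has the advantage along a corridor lined with facilitators, which for the donation game means $c/b<1-1/d$. The fixation probabilities are then those of a population enjoying nearly this advantage everywhere. Conversely, in every prisoner's dilemma on a network of fixed degree, the density must be at least a constant times the Cheeger constant. For prisoner's dilemmas with the corridor advantage and bounded $Ns$, the least number of facilitators on a lattice is therefore of the order of its surface, $N^{1-1/d}$, up to a factor $\ln^2N$ if $d=2$. Expanders need a number proportional to $N$.

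## 1. Introduction

Evolutionary game theory describes how strategies spread when the success of each depends on the others [1]. Its standard social dilemma is the prisoner's dilemma (PD), where defection pays better against any opponent although mutual cooperation pays better than mutual defection. In a finite population the outcome is random. Selection is said to favor the replacement of defection by cooperation when a single cooperator takes over more often than a neutral mutant would [2].

Mobilia [3,4] showed that this can be brought about by *facilitators*, a fixed group of individuals who reward cooperators but take no part in the exchange of strategies. Many of them are required. In the donation game with benefit $b$ and cost $c$, their density in a large well-mixed population has to exceed $c/b$. Ref. [4] ends by asking what they do on networks. Szolnoki, Perc and Mobilia [5] studied this by simulation. They observed that facilitators also act as walls that obstruct imitation, and weighed this drawback against the gain in reciprocity. With randomly placed facilitators, they found qualitatively the same behavior on the square lattice and on random regular graphs.

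Several other lines of work are related. On a given graph, fixation probabilities can be computed to first order in the selection strength from coalescing random walks [6–8]. Homogeneous lattices with $d\ge3$ have been treated at small fixed selection strength [9]. Cooperation can be promoted by joining communities [10], tuning contact weights [11] or diluting a lattice [12]. The choice of the sites at which an otherwise neutral mutant has an advantage has been studied as an algorithmic problem [13,14]. On the other hand, rearranging rich and poor sites of a lattice was found to leave the weak-selection threshold for cooperation unchanged [15]. To our knowledge, the number of facilitators that a network needs has not been determined.

In this work we show that, when facilitators are placed deliberately, their role as walls can make their density vanish. Our results concern large regular networks of fixed degree and selection strengths $s$ below a constant that does not depend on the size $N$.

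- On lattices of dimension $d\ge2$, a density of order $(s+1/N)^{1/d}$ suffices, with a logarithmic correction if $d=2$. The game must give cooperation an advantage along a corridor lined with facilitators.
- In any PD on any such network, the density must be at least a constant times the Cheeger constant.

For a PD with the corridor advantage and bounded $Ns$, the two bounds match on lattices, up to the logarithm. On expanders the second bound keeps the density away from zero.

Section 2 defines the model, and Section 3 relates fixation to the place where two ancestral lineages meet. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 collects the resulting regimes, and Section 7 concludes.

## 2. Evolutionary games with facilitators on a network

Let $G$ be a connected $k$-regular graph with $N$ sites. Facilitators occupy $\ell=zN$ of them. The other $n=N-\ell$ sites hold *players*, who cooperate ($\mathsf C$) or defect ($\mathsf D$). We write $H$ for the subgraph induced by the players. A placement is *admissible* if $H$ is connected and $n\ge2$, so that one strategy eventually fixates. Only admissible placements are considered.

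The payoff matrix between players is

$$
\begin{array}{c|cc} & \mathsf C&\mathsf D\\ \hline \mathsf C&R&S\\ \mathsf D&T&P\end{array}
$$

and the PD is the case $T>R>P>S$. Against a facilitator, a cooperator earns $R$ and a defector earns $P_0$. Ref. [4] has $P_0=0$, while the mirroring facilitators of Ref. [5] have $P_0=P$. We allow any value. The donation game is $R=b-c$, $S=-c$, $T=b$, $P=P_0=0$. The payoff $\pi_x$ of a player is its average over all $k$ neighbors.

For each ordered pair of adjacent players, $x$ adopts the strategy of $y$ at the Fermi rate

$$
\frac{2}{1+e^{s(\pi_x-\pi_y)}},\qquad 0\le s\le1. \tag{1}
$$

Equivalently, a random site picks a random neighbor, and nothing happens if either is a facilitator. On the complete graph this is the process of Ref. [4], up to the unit of time. (In Ref. [5] the neighbor is drawn among players only.)

Let $\phi^{\mathsf C}$ and $\phi^{\mathsf D}$ be the fixation probabilities of a single cooperator and of a single defector, placed uniformly among the players. Both equal $1/n$ when $s=0$. The *critical density* $z^*$ is the least density of a placement that satisfies the replacement condition $\phi^{\mathsf C}>1/n$. We put $z^*=1$ if there is none.

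A *corridor* is a path of players, each with two player neighbors and $k-2$ facilitator neighbors. Where a block of cooperators meets a block of defectors in a corridor, the payoff of the cooperator exceeds that of the defector by

$$
\gamma=\frac{(k-1)R+S-T-P-(k-2)P_0}{k}. \tag{2}
$$

In the donation game, $\gamma=(1-2/k)b-c$. If this difference held across every $\mathsf{CD}$ edge, we would have $\phi^{\mathsf C}=\Phi(\gamma s)$ and $\phi^{\mathsf D}=\Phi(-\gamma s)$, where

$$
\Phi(\theta)=\frac{1-e^{-\theta}}{1-e^{-\theta n}}=\Big(\sum_{i=0}^{n-1}e^{-\theta i}\Big)^{-1}. \tag{3}
$$

The function $\Phi$ is increasing, with $\Phi(0)=1/n$.

## 3. Dynamics, fixation probability and ancestral lineages

Put $\eta_x=1$ for a cooperator and $\eta_x=0$ for a defector. Let $k_x$ be the degree of $x$ in $H$, let $z_x=1-k_x/k$ be the local density of facilitators, and let $\nu_x$ be the number of neighbors playing the opposite strategy. Define

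$$
j=\sum_x\eta_x,\qquad I=\frac12\sum_x\nu_x,\qquad Z=\sum_x z_x\nu_x .
$$

Thus $I$ counts the $\mathsf{CD}$ edges, and $Z\le\min(2I,k\ell)$. Let $\Pi$ be the sum, over $\mathsf{CD}$ edges, of the cooperator's payoff minus the defector's. Inserting the payoffs gives

$$
\Pi=(R-P)I+(P-P_0)\sum_{\eta_x=0}z_x\nu_x-\frac{R-S}{k}\sum_{\eta_x=1}\nu_x^2-\frac{T-P}{k}\sum_{\eta_x=0}\nu_x^2. \tag{4}
$$

Write $\mathcal L$ for the generator of the process and $\mathcal L_0$ for its value at $s=0$. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $k$ and the payoffs. Site $x$ flips at rate $\nu_x(1+O(s))$, and the total flip rate is exactly $2I$. A flip at $x$ changes $I$ by $k_x-2\nu_x$, so

$$
\mathcal L_0I=\sum_x\nu_x(k_x-2\nu_x)=2kI-kZ-2\sum_x\nu_x^2. \tag{5}
$$

Expanding (1) gives $\mathcal Lj=s\Pi+O(s^2I)$. Hence, if a function $\Psi(\eta)$ changes by at most $\Gamma\ge1$ in any single flip,

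$$
\mathcal L(j+s\Psi)=s(\Pi+\mathcal L_0\Psi)+O(s^2\Gamma I). \tag{6}
$$

Both of our theorems come from choosing $\Psi$ so as to control this drift. This is the classical idea of a perturbed test function [16].

For a function $f$ on a finite graph, write

$$
\Delta f(x)=\sum_{y\sim x}[f(y)-f(x)],\qquad \mathcal E(f)=\sum_{\text{edges }xy}[f(x)-f(y)]^2 .
$$

We use these on $H$ and on the product graph $H\times H$, in which one coordinate moves at a time. The following facts are standard [17].

- One has $\sum f\Delta g=\sum g\Delta f$.
- The harmonic extension of prescribed boundary values lies between their extremes and minimizes $\mathcal E$.
- One has $|f(x)-f(y)|^2\le\mathcal R(x,y)\,\mathcal E(f)$. The effective resistance $\mathcal R(x,y)$ is at most the graph distance, and at most its value in any subgraph.

Let $h_\eta(x,y)=|\eta_x-\eta_y|$. Under $\mathcal L_0$ each player copies each neighbor at rate one, so

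$$
\mathcal L_0h_\eta(x,y)=\Delta h_\eta(x,y)\quad(x\ne y),\qquad \Delta h_\eta(x,x)=2\nu_x. \tag{7}
$$

Now start two independent walkers from a uniformly chosen pair of distinct players, each crossing every edge of $H$ at rate one. They represent two ancestral lineages. Let $\hat z$ be the mean of $z_x$ at the site where they first meet. The next statement is an instance of the weak-selection theory of Refs. [6–8].

**Proposition 1.** *For every game and every admissible placement,*

$$
\frac{d}{ds}\big(\phi^{\mathsf C}-\phi^{\mathsf D}\big)\Big|_{s=0}=\hat z\,(R-P_0)-(1-\hat z)\,\frac{T+P-R-S}{2}+O(1/n). \tag{8}
$$

*Proof.* Let $\mathbb E_0$ refer to the neutral process started from one uniformly placed cooperator. Apply Dynkin's formula to $j$ for both kinds of mutant. The symmetry between the strategies at $s=0$ shows that $n$ times the left side of (8) equals $\mathbb E_0\int_0^\infty[\Pi(\eta_t)+\Pi(1-\eta_t)]\,dt$. By (4) and (5), the integrand is

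$$
(R-P_0)Z-\frac{T+P-R-S}{2}\,(2I-Z)+\frac{R-S+T-P}{2k}\,\mathcal L_0I .
$$

The last term integrates to $O(1)$.

Let $u$ be harmonic off the diagonal of $H\times H$, with $u(x,x)=z_x$. By (7), the function $\sum_{x,y}u\,h_\eta$ has neutral drift $-2Z$. Its initial mean is $2(n-1)\hat z$ and its final value is zero. Hence $\mathbb E_0\int Z\,dt=(n-1)\hat z$. Taking $u\equiv1$ gives $\mathbb E_0\int 2I\,dt=n-1$. ∎

On the complete graph $\hat z=\ell/(N-1)$, and (8) returns the large-population conditions for $\phi^{\mathsf C}>\phi^{\mathsf D}$ of Ref. [4]. On a network, *the density that counts is the one seen by the common ancestor of two random players*. Since facilitators block lineages, they can move this ancestor.

## 4. When are facilitators too few to favor cooperation?

Let $\partial A$ be the set of edges of $G$ that leave a set of sites $A$. The Cheeger constant of $G$ is

$$
\iota=\min_{0<|A|\le N/2}\frac{|\partial A|}{|A|}.
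$$

Applying this to the sites of the rarer strategy gives

$$
I\ge\iota\,\min(j,n-j)-k\ell. \tag{9}
$$

If $\ell\ll\iota N$, the facilitators therefore touch only a small part of the interface whenever both strategies are common.

**Theorem 1.** *For every PD and every degree $k$ there are constants $c_1,c_2,s_0,N_0>0$ with the following property. If $G$ is $k$-regular, $N\ge N_0$ and $0<s\le s_0$, then every admissible placement with $z\le c_1\iota$ satisfies*

$$
\phi^{\mathsf C}\le \frac{e^{-c_2sn}}{n}.
$$

*This holds wherever the cooperator starts.*

*Proof.* Put $c_0=\min(T-R,\,P-S)>0$ and $\chi=R-P+c_0=\min(T-P,\,R-S)$. From (4) and (5),

$$
\Pi\le-c_0I+CZ+\frac{\chi}{2k}\mathcal L_0I .
$$

Set $V=j-s\chi I/(2k)$. By (6),

$$
\mathcal LV\le s(-c_0I+CZ+CsI)\le C_1sI \tag{10}
$$

for some constant $C_1>0$. Since $I\le k\min(j,n-j)$, we have $|V-j|\le\frac12\min(j,n-j)$ for small $s$. In particular $0\le V\le n$.

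Fix $\alpha\in(0,1/4)$ so small that $(1-4\alpha)c_0/4-8\alpha C_1\ge c_0/8$. As $\iota\le k$, taking $c_1$ small ensures $n\ge N/2$. If $\alpha n\le V\le(1-\alpha)n$, then $\min(j,n-j)\ge\alpha N/4$, and (9) gives $I\ge(\alpha/(4c_1)-k)\ell$. Recall that $Z\le k\ell$. For small $c_1$ and $s_0$, (10) therefore yields

$$
\mathcal LV\le-\tfrac12c_0sI\qquad\text{when }\alpha n\le V\le(1-\alpha)n. \tag{11}
$$

Let $\psi=c_0/4$ on $[2\alpha n,(1-2\alpha)n]$ and $\psi=-2C_1$ elsewhere, and define

$$
\Theta(v)=\int_0^v\exp\Big(s\int_0^t\psi\Big)\,dt .
$$

Then $\Theta''=s\psi\Theta'$ almost everywhere. The jumps of $V$ have size $1+O(s)$ and total rate $2I$. Taylor's formula with integral remainder gives

$$
\mathcal L\Theta(V)\le\Theta'(V)\big[\mathcal LV+sI\,(\bar\psi+O(s))\big],
$$

where $\bar\psi$ is the largest value of $\psi$ within distance $2$ of $V$. In the range of (11), the bracket is at most $sI(-c_0/4+O(s))$. Outside that range $\bar\psi=-2C_1$ once $\alpha n>2$, and the bracket is at most $sI(-C_1+O(s))$. Thus $\Theta(V)$ is a supermartingale.

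For a single cooperator $\Theta(V)\le V\le1$, so optional stopping gives $\phi^{\mathsf C}\le1/\Theta(n)$. By Jensen's inequality and the symmetry of $\psi$ about $n/2$,

$$
\Theta(n)\ge n\exp\Big(\frac s2\int_0^n\psi\Big)\ge n\,e^{c_0sn/16}.\qquad∎
$$

A weaker statement covers every game with $R+S<T+P$, including snowdrift and stag-hunt games of this kind. The neutral walk $j$ started at $1$ visits $i$ on average $2(n-i)/n$ times. Of its $n-1$ expected steps, at most $2\alpha n$ are thus made from states with $\min(j,n-j)\le\alpha n$. In the other states, (9) gives $Z\le2\alpha I$ if $z/\iota$ is small enough. The proof of Proposition 1 then shows that $\hat z\le5\alpha$. Taking $\alpha$ small in (8), we find $\phi^{\mathsf C}<\phi^{\mathsf D}$ in the limit $s\to0$, whenever $N$ is large and $z/\iota$ is small.

## 5. When does a vanishing density favor cooperation on lattices?

Let $G$ be the periodic lattice $(\mathbb Z/L\mathbb Z)^d$, so that $N=L^d$ and $k=2d$. Put

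$$
\zeta_2(\tau)=\tau^{1/2}\ln^2(1/\tau),\qquad \zeta_d(\tau)=\tau^{1/d}\quad(d\ge3).
$$

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon<1$, and consider any game with $\gamma>0$. There are constants $C,s_0,N_0>0$, depending only on $d$, $\varepsilon$ and the payoffs, with the following property. For $N\ge N_0$ and $0<s\le s_0$ there is an admissible placement with*

$$
z\le C\,\zeta_d(s+1/N)
$$

*such that, wherever the mutant starts,*

$$
\begin{aligned}
\Phi\big((1-\varepsilon)\gamma s\big)&\le\phi^{\mathsf C}\le\Phi\big((1+\varepsilon)\gamma s\big),\\
\Phi\big(-(1+\varepsilon)\gamma s\big)&\le\phi^{\mathsf D}\le\Phi\big(-(1-\varepsilon)\gamma s\big).
\end{aligned}\tag{12}
$$

*In particular, $\phi^{\mathsf D}<1/n<\phi^{\mathsf C}$.*

We first describe the idea informally. Thin walls enclose almost all players in large chambers. Each chamber opens through one long corridor onto a small hub, which is itself a mesh of corridors. Consider $m$ chambers of volume $\mathcal V$ with corridors of length $w$. They capture pairs of lineages with a conductance of order $m\mathcal V/w$, since both lineages must enter the same chamber. They pass pairs on to a family of somewhat smaller chambers with a conductance of order $m^2\mathcal V/w$. With chambers of all sizes, two lineages are therefore funneled down to the hub before they meet, and $\hat z$ is close to $1-2/k$.

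The proof turns this picture into an inequality that is valid in every configuration.

### 5.1. The placement

The construction uses an integer $q\ge12$, a number $a\ge2$ and an integer cell size $\Lambda$, which is large in terms of $d,q,a$. In Sections 5.1–5.3 the symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and $q$, and not on $a$ or $\Lambda$. Set

$$
(\beta,m)=(1,\lceil a\ln\Lambda\rceil)\ \text{ if }d=2,\qquad(\beta,m)=(2/3,\lceil a\rceil)\ \text{ if }d\ge3,
$$

and

$$
r=\Lambda-q-4,\qquad r_i=\lfloor r(m/i)^\beta\rfloor\ \ (i\ge m),\qquad m_p=2^pm,\qquad\lambda_p=2^{-\beta p}r .
$$

Let $J$ be the largest integer with $\lambda_J\ge10\,q\,m_J$, and put $\rho=qm_J$. Then $1\le J\lesssim\ln\Lambda$ and $\rho\asymp m_J\asymp\lambda_J$. For $0\le p<J$, we say that $i$ has *level* $p$ if $m_p\le i<m_{p+1}$. For such $i$,

$$
r_i\asymp\lambda_p,\qquad r_{i+1}\ge10\rho,\qquad q\le r_i-r_{i+1}\asymp\lambda_p/m_p .
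$$

A *module* consists of the following sites, all with nonnegative coordinates.

- **Hub.** $Q$ is the set of sites of $[0,\rho]^d$ with at least $d-1$ coordinates divisible by $q$. Its *nodes* are the sites with all coordinates divisible by $q$.
- **Chambers.** For $m\le i<m_J$, let
$$K_i=\{x:\ r_{i+1}+4\le\|x\|_\infty\le r_i,\ \ x_2\ge qi\}.$$
- **Corridors.** For $m-1\le i<m_J$, corridor $i$ starts at the node $v_i=(\rho,qi,0,\dots,0)$ and runs in the direction $e_1$ to the hyperplane $x_1=r_{i+1}+2$. There it visits all the points $(r_{i+1}+2,\ qi+2y_2,\ 2y_3,\dots,2y_d)$ with integers $0\le y_2,\dots,y_d\le r_{i+1}/4$. It does so in back-and-forth order, passing through the midpoint of each consecutive pair. It then takes two more steps in the direction $e_1$. For $i\ge m$ it ends at a site of $K_i$.
- **Stalk.** Corridor $m-1$ is called the *stalk*, and we write $v=v_{m-1}$ for its first site. After reaching $x_1=r+4$, it is prolonged by raising $x_2,\dots,x_{d-1}$ in turn to $r+4$. (Nothing is added if $d=2$.) Its last site is the *root* $o$, whose last coordinate lies in $[0,0.6r]$.

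There are no adjacencies between these pieces other than those described. Indeed, the straight part of corridor $i$ has $x_2=qi$, while all chambers and corridors of larger index have $x_2\ge q(i+1)$. The winding part has norm $r_{i+1}+2$, so it touches no chamber. It does not touch itself because its spacing is two. Each chamber is connected, since all its sites are joined to $(r_i,\dots,r_i)$ by monotone paths inside it.

Next choose an integer $M$, take $\Lambda=\lfloor L/M\rfloor$, and let $\mathcal Z=\{\lfloor tL/M\rfloor:t=0,\dots,M-1\}$. The *backbone* is the set of sites of $G$ with at least $d-1$ coordinates in $\mathcal Z$. For each of its $M^d$ nodes, that is, each point of $\mathcal Z^d$, translate a module so that $(r+4,\dots,r+4)$ falls on that node. Distinct modules do not touch. Each meets the backbone only at its root, at distance at least $q$ from the nodes.

*The players are the sites of the backbone and of the modules. All other sites hold facilitators.* This placement is admissible.

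We count the sites of one cell that lie outside the chambers. There are $\lesssim\Lambda^{d-1}$ of them outside $[0,r]^d$, and $\lesssim\lambda_J^d\asymp m_J\lambda_J^{d-1}$ with norm at most $r_{m_J}$. A shell $r_{i+1}<\|x\|_\infty\le r_i$ of level $p$ contains

$$
\lesssim r_i^{d-1}+qi\,(r_i-r_{i+1})\,r_i^{d-2}\lesssim\lambda_p^{d-1}
$$

of them. The numbers $m_p\lambda_p^{d-1}$ are constant in $p$ if $d=2$ and decrease geometrically if $d\ge3$. Therefore

$$
z\lesssim\Lambda^{-d}\sum_{p=0}^{J}m_p\lambda_p^{d-1}\lesssim a\,\zeta_d(\Lambda^{-d}). \tag{13}
$$

Let $B$ be a module without its root, and let $K$ be the union of its chambers. For $i\ge m$, *arm* $i$ consists of $K_i$ and corridor $i$, without $v_i$. We record the sizes used below.

- At level $p$, a corridor has length $w_i\asymp\lambda_p^{d-1}$. The arm has $\asymp\lambda_p^d/m_p$ sites, all within distance $\lesssim\lambda_p^{d-1}$ of $v_i$.
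- Let $A_p$ be the union of the arms of level $p<J$, and let $A_J=Q$. Then $|A_p|\asymp\lambda_p^d$ for all $p\le J$.
- The stalk has length $w\asymp\Lambda^{d-1}$, and every site of $B$ is within distance $\lesssim w$ of $o$.

Finally, let $g$ equal one on the hub and the arms, fall linearly to zero along the stalk, and vanish outside $B$. Then

$$
\Delta g=\frac{\mathbf 1_o-\mathbf 1_v}{w},\qquad\sum_yg(y)\asymp w\Lambda. \tag{14}
$$

### 5.2. The hub screens the chambers

Define $u$ on $H\times H$ by the conditions

$$
u(x,x)=1\ \ (x\in K),\qquad u(x,x)=0\ \ (x\in Q),\qquad u=0\ \text{ outside }B\times B,
$$

and by $\Delta u=0$ at all other points of $B\times B$. It is symmetric and takes values in $[0,1]$. The current that escapes from $B\times B$ is $\mathcal I=\sum_{(x,y)\notin B\times B}\Delta u(x,y)$.

**Lemma 1.** $\ \mathcal I\lesssim\Lambda/\sqrt a$.

*Proof.* *Step 1: the energy of $u$.* Let $g_i$ equal one on $K_i$, fall linearly along corridor $i$ to zero at $v_i$, and vanish elsewhere. The function $\sum_ig_i(x)g_i(y)$ has the boundary values of $u$. Its summands have disjoint, nonadjacent supports, and $\mathcal E(g_i)=1/w_i$. Hence

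$$
\mathcal E(u)\le\sum_i\frac{2}{w_i}\sum_yg_i(y)^2\lesssim\sum_{p<J}\lambda_p\lesssim\Lambda. \tag{15}
$$

*Step 2: averages over one level.* Let $\varrho_Q$ be the largest effective resistance between two sites of the hub. If $d=2$, the hub is a square grid with each edge subdivided into $q$ edges. Resistances in a square grid of side $t$ are $O(\ln t)$ [18], so $\varrho_Q\lesssim\ln\Lambda$. If $d\ge3$, the diameter bound $\varrho_Q\lesssim\lambda_J$ is enough. Put $\varrho_p=\varrho_Q+\lambda_p^{d-1}/m_p$. We claim that every function $f$ on $H$ satisfies

$$
\Big|\frac1{|A_p|}\sum_{x\in A_p}f(x)-f(v)\Big|^2\lesssim\varrho_p\,\mathcal E(f). \tag{16}
$$

For $p=J$ this is immediate. For $p<J$, let $\mathcal E_i$ be the energy of $f$ on arm $i$ together with $v_i$. On that arm, $|f(x)-f(v_i)|\lesssim(\lambda_p^{d-1}\mathcal E_i)^{1/2}$. The $m_p$ arms have comparable sizes and share no edge. By the Cauchy–Schwarz inequality, the average of these differences over $A_p$ is $\lesssim(\lambda_p^{d-1}\mathcal E(f)/m_p)^{1/2}$. Since also $|f(v_i)-f(v)|^2\le\varrho_Q\mathcal E(f)$, (16) follows.

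We have $m_p\lambda_p=2^{(1-\beta)p}mr$ and $\lambda_J^2\asymp m_J\lambda_J\ge mr$. In both cases $d=2$ and $d\ge3$, the choice of $m$ therefore gives

$$
\sum_{p=0}^J\frac{\varrho_p}{\lambda_p^d}\lesssim\frac{\varrho_Q}{\lambda_J^d}+\sum_{p=0}^J\frac1{m_p\lambda_p}\lesssim\frac1{a\Lambda}. \tag{17}
$$

*Step 3: passing from level to level.* Let $U_p$ be the mean of $u(v,y)$ over $y\in A_p$. Let $E_p=\sum_{y\in A_p}\mathcal E(u(\cdot,y))$, so that $\sum_pE_p\le\mathcal E(u)$. Apply (16) to $u(\cdot,y)$ and average over $y$. Since $\varrho_p\asymp\varrho_{p+1}$, we obtain two estimates:

- the mean of $u$ on $A_{p+1}\times A_p$ differs from $U_p$ by $\lesssim(\varrho_pE_p/\lambda_p^d)^{1/2}$;
- the mean of $u$ on $A_p\times A_{p+1}$ differs from $U_{p+1}$ by $\lesssim(\varrho_{p+1}E_{p+1}/\lambda_{p+1}^d)^{1/2}$.

These two means are equal by symmetry. Moreover $U_J\lesssim(\varrho_JE_J/\lambda_J^d)^{1/2}$, because $u(y,y)=0$ on the hub. Summing over the levels and using Cauchy–Schwarz with (15) and (17),

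$$
\max_pU_p\lesssim\sum_{p=0}^J\Big(\frac{\varrho_pE_p}{\lambda_p^d}\Big)^{1/2}\lesssim\frac1{\sqrt a}.
$$

*Step 4: the current.* Inside $B\times B$, $\Delta u$ is supported on the diagonal over $K\cup Q$, where $g(x)g(y)=1$. The sum of $\Delta u$ over $H\times H$ is zero. Summation by parts and (14) now give

$$
\mathcal I=-\sum_{x,y}g(x)g(y)\,\Delta u(x,y)=\frac2w\sum_yg(y)\,u(v,y)\lesssim1+\Lambda\max_pU_p .
$$

The term $1$ accounts for the sites $y$ of the stalk. The lemma follows for $\Lambda\ge a$. ∎

### 5.3. The interface lies in the corridors

Let

$$
W=\sum_{x:\,k_x\ne2}\nu_x
$$

measure the part of the interface that is not in a corridor.

**Proposition 2.** *Given $0<\epsilon<1$, one can choose $q$ and then $a$ so that the following holds for all large $\Lambda$ and all $M$. There is a function $\Psi_0(\eta)$ that vanishes at both absorbing states, changes by at most $4\Lambda^d$ in a single flip, and satisfies*

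$$
W\le\epsilon I+\mathcal L_0\Psi_0\qquad\text{in every configuration.} \tag{18}
$$

*Proof.* Let $\mu$ be any probability measure on configurations, and put $h=\int h_\eta\,d\mu$. This function is symmetric and nonnegative, vanishes on the diagonal, and obeys the triangle inequality. For a set $Y$ of players, write

$$
\sigma(Y)=\sum_{x\in Y}\sum_{y\sim x}h(x,y)=\int\sum_{x\in Y}\nu_x\,d\mu,\qquad \operatorname{err}(Y)=\sum_{x,y\in Y,\ x\ne y}|\Delta h(x,y)| .
$$

Note that $\Delta h(x,x)=2\sigma(\{x\})$.

*Step 1: a bound on $h$ within a module.* Put $\Xi=\sigma(B)+\operatorname{err}(B)$. If $f$ is supported on $B\times B$ and $|f|\lesssim w$, then

$$
\Big|\sum h\,\Delta f\Big|=\Big|\sum f\,\Delta h\Big|\lesssim w\,\Xi. \tag{19}
$$

Let $\mathcal G$ be the Green function of $B$. It is symmetric and vanishes outside $B\times B$. Since $B$ is attached to the rest of $H$ only through $o$, for $y\in B$ we have

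$$
\Delta\mathcal G(\cdot,y)=\mathbf 1_o-\mathbf 1_y,\qquad0\le\mathcal G(\cdot,y)\le\mathcal R(o,y)\lesssim w .
$$

Taking $f=\mathcal G$ in (19) gives $\sum_{y\in B}h(o,y)\lesssim w\,\Xi$.

Next fix $x_0\in B$ and take $f(x,y)=\mathcal G(x,x_0)g(y)$. By (14),

$$
\sum h\,\Delta f=\sum_yg(y)[h(o,y)-h(x_0,y)]+\frac1w\sum_x\mathcal G(x,x_0)[h(x,o)-h(x,v)] .
$$

The terms containing $o$ have just been bounded, and $h(x,v)\ge0$. Hence $\sum_yg(y)h(x_0,y)\lesssim w\,\Xi$. Averaging the inequality $h(o,x_0)\le h(o,y)+h(x_0,y)$ with the weights $g(y)$ yields

$$
\max_{x\in B}h(o,x)\lesssim\Xi/\Lambda. \tag{20}
$$

*Step 2: the chambers.* Use the function $u$ of Lemma 1 in the identity $\sum u\,\Delta h=\sum h\,\Delta u$. The left side is at least $2\sigma(K)-\operatorname{err}(B)$. On the right side only the points $(o,x)$ and $(x,o)$ with $x\in B$ contribute. At these points $\Delta u$ is nonnegative, with total $\mathcal I$. Lemma 1 and (20) give

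$$
2\sigma(K)\le\operatorname{err}(B)+\frac{C(d,q)}{\sqrt a}\,\big[\sigma(B)+\operatorname{err}(B)\big]. \tag{21}
$$

*Step 3: the junctions.* Call the hub nodes, the backbone nodes and the roots *junctions*. Every player with $k_x\ne2$ is a junction or lies in a chamber. In $H$, junctions are at distance at least $q$ from each other and from the chambers.

Let $x_0$ be a junction, put $q'=\lfloor q/3\rfloor$, and let $Y$ be the ball of radius $q'$ about $x_0$ in $H$. These balls are disjoint, and each consists of at most $k$ paths. Set

$$
t(x,y)=\operatorname{dist}(x_0,x)+\operatorname{dist}(x_0,y).
$$

Let $u_0$ equal one at $(x_0,x_0)$, vanish where $t\ge q'$, and be harmonic elsewhere. Its escaping current is $\mathcal E(u_0)$. Only $O(t+1)$ edges of $H\times H$ join the levels $t$ and $t+1$ when $t<q'$. The test function $\max\{0,\,1-\ln(1+t)/\ln(1+q')\}$ thus shows that $\mathcal E(u_0)\le C(d)/\ln q$.

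The triangle inequality along a path in $Y$ gives $h\le\sigma(Y)$ on $Y\times Y$. The argument of Step 2, applied to $u_0$, now yields

$$
2\sigma(\{x_0\})\le\operatorname{err}(Y)+\frac{C(d)}{\ln q}\,\sigma(Y). \tag{22}
$$

*Step 4: minimax.* Choose $q$ so that $C(d)/\ln q\le\epsilon/2$, and then $a$ so that $C(d,q)/\sqrt a\le\epsilon/2$. Let $\mathcal Y$ be the family of all sets $B$ and all junction balls. Each player lies in at most one set of each kind, and $\sigma(H)=2\int I\,d\mu$. Adding (21) and (22) over the family gives

$$
\int(W-\epsilon I)\,d\mu\le\sum_{Y\in\mathcal Y}\operatorname{err}(Y). \tag{23}
$$

Consider the compact convex set of functions

$$
\Psi(\eta)=\sum_{Y\in\mathcal Y}\ \sum_{x,y\in Y,\ x\ne y}f_Y(x,y)\,h_\eta(x,y),\qquad|f_Y|\le1 .
$$

They vanish at the absorbing states and change by at most $4\Lambda^d$ in a flip. By (7), the maximum of $\int\mathcal L_0\Psi\,d\mu$ over this set is the right side of (23). Therefore

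$$
\max_\mu\,\min_\Psi\int(W-\epsilon I-\mathcal L_0\Psi)\,d\mu\le0 .
$$

The integral is affine in $\mu$ and in $\Psi$, so von Neumann's minimax theorem allows us to exchange the maximum and the minimum. One function $\Psi_0$ thus works for all $\mu$. Taking $\mu$ to be a point mass gives (18). ∎

### 5.4. Fixation probabilities: proof of Theorem 2

Let $W_2$ be the number of players with $k_x=\nu_x=2$. A $\mathsf{CD}$ edge whose two ends have $k_x=2$ and $\nu_x=1$ contributes exactly $\gamma$ to $\Pi$. There are at most $W+2W_2$ other $\mathsf{CD}$ edges, and (5) gives $4W_2\le kW-\mathcal L_0I$. Hence, for a constant $C_0>0$,

$$
|\Pi-\gamma I|\le C_0(W+2W_2)\le C_0\Big[\Big(1+\frac k2\Big)W-\frac12\mathcal L_0I\Big].
$$

Apply Proposition 2 with $\epsilon$ so small that $C_0(1+k/2)\epsilon\le\varepsilon\gamma/4$. This fixes $q$ and $a$. With $\Psi=C_0[(1+k/2)\Psi_0-I/2]$ we obtain

$$
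|\Pi-\gamma I|\le\frac{\varepsilon\gamma}{4}I+\mathcal L_0\Psi. \tag{24}
$$

The function $\Psi$ vanishes at the absorbing states and changes by at most $\Gamma=C\Lambda^d$ in a flip.

We now choose the cell size. Put $\tau=s+1/N$ and $M=\lceil L\tau^{1/d}/\delta\rceil$, where $\delta\in(0,1)$ is a small constant to be fixed below. Since $L\tau^{1/d}\ge1$, for small $\tau$ we have

$$
\tfrac13\delta\,\tau^{-1/d}\le\Lambda\le\delta\,\tau^{-1/d}.
$$

Once $\delta$ is fixed, we take $s_0$ and $1/N_0$ so small that $\Lambda$ is as large as required and $z\le1/2$. The bound (13) then becomes $z\le C\zeta_d(\tau)$, with a constant of the kind allowed in the theorem. Moreover,

$$
\xi:=s\Gamma\le C\delta^d\min(1,sn), \tag{25}
$$

where $C$ does not depend on $\delta$.

Set $V_\pm=j\pm s\Psi$. By (6) and (24),

$$
\mathcal LV_+\ge sI\big[(1-\varepsilon/4)\gamma-O(\xi)\big],\qquad\mathcal LV_-\le sI\big[(1+\varepsilon/4)\gamma+O(\xi)\big].
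$$

The jumps of $V_\pm$ have size $1+O(\xi)$ and total rate $2I$. For $\theta=O(s)$, it follows that

$$
\mathcal Le^{-\theta V_\pm}=e^{-\theta V_\pm}\big[-\theta\,\mathcal LV_\pm+\theta^2I\,(1+O(\xi))\big].
$$

Let $\theta_\pm=(1\pm\varepsilon/2)\gamma s$. If $\delta$ is small, $e^{-\theta_-V_+}$ is a supermartingale and $e^{-\theta_+V_-}$ is a submartingale. At absorption, $V_\pm$ equals $0$ or $n$. The probability $\phi(\eta)$ that cooperation fixates from $\eta$ therefore satisfies

$$
\frac{1-e^{-\theta_-V_+(\eta)}}{1-e^{-\theta_-n}}\le\phi(\eta)\le\frac{1-e^{-\theta_+V_-(\eta)}}{1-e^{-\theta_+n}} .
$$

For one cooperator $|V_\pm-1|\le\xi$, and for one defector $|n-V_\pm-1|\le\xi$. Consequently

$$
\begin{aligned}
(1-C\xi)\,\Phi(\theta_-)&\le\phi^{\mathsf C}\le(1+C\xi)\,\Phi(\theta_+),\\
(1-C\xi)\,\Phi(-\theta_+)&\le\phi^{\mathsf D}\le(1+C\xi)\,\Phi(-\theta_-).
\end{aligned}
$$

It remains to absorb the factors $1\pm C\xi$. By (3), $(\ln\Phi)'(\theta)$ is the mean of the law on $\{0,\dots,n-1\}$ with weights $e^{-\theta i}$. This mean decreases with $\theta$, and it can only decrease if the law is restricted to its first $n'=\min(n,\lceil1/s\rceil)$ values. Hence

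$$
(\ln\Phi)'(\theta)\ge\tfrac12e^{-2\gamma}(n'-1)\qquad\text{for }\theta\le2\gamma s .
$$

In this range, shifting $\theta$ by $\varepsilon\gamma s/2$ changes $\ln\Phi$ by at least a constant times $\varepsilon\min(1,sn)$. By (25), this exceeds $|\ln(1\pm C\xi)|$ once $\delta$ is small enough. This proves (12). ∎

## 6. How large is the critical density?

Consider a PD, a large network, and a selection strength below the constants $s_0$ of both theorems. The edge-isoperimetric inequality for the grid [19] gives $\iota\ge2/L$ on the periodic lattice. If $\gamma>0$, Theorems 1 and 2 therefore yield

$$
2c_1N^{-1/d}\le z^*\le C\,\zeta_d(s+1/N). \tag{26}
$$

The condition $\gamma>0$ cannot be weakened when $P_0=P$. In that case, across any $\mathsf{CD}$ edge, the cooperator earns at most $[(k-1)R+S]/k$ and the defector earns at least $[T+(k-1)P]/k$. The ratio of upward to downward rates of $j$ is then at most $e^{\gamma s}$. Comparison with a biased random walk gives $\phi^{\mathsf C}\le\Phi(\gamma s)$ for every placement and every $s$.

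We thus have the following regimes.

- **Lattices with $d\ge3$, $\gamma>0$ and $Ns$ bounded.** The least number of facilitators is of exact order $N^{1-1/d}$.
- **The square lattice with $\gamma>0$ and $Ns$ bounded.** The least number lies between constant multiples of $\sqrt N$ and $\sqrt N\ln^2N$.
- **Lattices with $d\ge2$, $\gamma>0$ and $s$ fixed.** One has $\limsup_{N\to\infty}z^*\le C\zeta_d(s)$, which tends to zero with $s$. With the placement of Theorem 2, one cooperator fixates with probability bounded away from zero, and one defector with probability exponentially small in $N$.
- **Expanders.** If $\iota\ge\iota_0>0$, then $z^*\ge c_1\iota_0$, uniformly in $N$ and $s$. With high probability this includes random $k$-regular graphs with $k\ge3$ [20].
- **Mirroring facilitators ($P_0=P$).** If $\gamma\le0$, no placement favors cooperation. If $\gamma>0$, the placement of Theorem 2 attains the largest possible effective advantage up to the factor $1-\varepsilon$. For the donation game on a large lattice with $d\ge2$ and small $s$, some placement favors cooperation if and only if $c/b<1-1/d$, and then a density of order $\zeta_d(s+1/N)$ already does.

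## 7. Conclusion

We have bounded the number of facilitators that selection needs in order to favor cooperation on large regular networks, at small selection strengths that need not decrease with the population size. To first order in $s$, the well-mixed criterion for $\phi^{\mathsf C}>\phi^{\mathsf D}$ survives on a network, with the density of facilitators measured where ancestral lineages meet. On lattices of dimension at least two, thin walls can steer these meetings into a few corridors. The whole population then fixates as if it lived in such a corridor, although almost no player has a facilitator as a neighbor. On expanders, in a PD, no placement of vanishing density favors cooperation.

Some questions remain open. The two sides of (26) do not match when $Ns\gg1$, and we do not know whether the power $s^{1/d}$ is optimal there. The logarithmic factor in two dimensions is also unresolved. Theorem 2 concerns a designed placement, with large constants that we have not optimized. It makes no claim about randomly placed facilitators or about strong selection.
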